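# CSMA with Multi-Packet Reception: A Short Proof of the Mean-Field M/M/1 Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhomogeneous persistent Carrier Sense Multiple Access (CSMA) with multi-packet reception (MPR) is considered, with $N$ users whose arrival and transmission probabilities are of order $1/N$. The main theorem of Ashrafi, Feng and Roy states that, under their mean-field approximation (independent queues, with each super slot a renewal cycle), the network becomes a collection of coupled $M/M/1$ queues as $N\to\infty$. We give a short elementary proof that follows a single packet. One linear equation for the transform of its service time yields both the service rate and the exponential law, with no expansion over user classes, combinatorial identity or renewal-reward argument. The proof also covers general symmetric MPR. A separate argument shows that the same limit holds for the actual network over finite time horizons, provided that it starts from a mean-field equilibrium.

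**Keywords:** Mean-Field Approximation, Inhomogeneous CSMA, Multi-Packet Reception, Service Time, $M/M/1$ Queue

## 1. Introduction

A receiver with MPR capability can decode several overlapping packets, which makes it attractive for dense wireless networks. Such networks are hard to analyze when users have buffers and unequal traffic, because the service that one user receives depends on which other users are backlogged.

Ashrafi, Feng and Roy [1] addressed this difficulty for persistent CSMA with $V$ classes of users. Their main result [1, Theorem 1] is that, under a mean-field approximation, each class behaves in the large-systems limit as an $M/M/1$ queue with an explicit service rate. Their derivation writes the success probability as a $V$-fold sum of products of binomial probabilities, takes the limit of each term, collapses the sum with a multinomial identity, and divides by the mean length of a super slot. The $M/M/1$ property is then inferred from the time scaling, without a separate argument.

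In this paper, we work with the service time of one packet instead of the throughput of a class. The packet is affected only by the total number of competing transmissions, so the classes never have to be separated. Its service time has a rational generating function, whose limit can be read off directly.

The contributions are the following.

- We prove [1, Theorem 1], under the mean-field approximation of [1], in three short steps (Section 4.1). The proof establishes convergence of the whole queueing process. It uses only the continuity theorem for transforms and the continuous mapping theorem.
- We observe that the same proof and the same formula apply to general symmetric MPR (Section 4.4).
- As a supplement, we show that the renewal assumption can be dropped whenever the offered load converges to a constant, and that this happens in the actual network started from a mean-field equilibrium (Section 4.3). The proof of the main theorem does not use this part.

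## 2. Related Work

The symmetric MPR model goes back to Ghez, Verdú and Schwartz [2], and decoupling approximations for CSMA were popularized by Bianchi [3]. Bordenave, McDonald and Proutiere derived limiting queues with exponential service for buffered ALOHA on the collision channel, and also treated CSMA [4]. They rely on a general propagation-of-chaos theory [5], which is built on tightness, averaging and a nonlinear martingale problem. Cecchi *et al.* [6] obtained mean-field limits for buffered CSMA in continuous time. Our supplementary Proposition 2 is a result of this type, and we claim no novelty for the phenomenon. Its proof uses semigroup telescoping in the manner of Trotter [7] and the martingale and Gronwall argument of Kurtz [8].

The ingredients of our main proof are classical. Describing a receiver by the success probability of a tagged packet under Poisson load is standard, and Yu *et al.* [9] develop this view systematically. Transforms of the service time are a common tool for IEEE 802.11; see Tickoo and Sikdar [10]. Abdrabou and Zhuang [11] showed that this service time is nearly memoryless in saturated networks. Our Step 2 is a version of Rényi's exponential limit for geometric sums [12], and Step 3 uses Lindley's recursion [13].

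The closest antecedent is in [1] itself, where the second proof of Proposition 4 computes the *mean* service delay by conditioning on the first super slot. By contrast, we apply that conditioning to the transform. Our contribution is the observation that this one equation replaces the throughput calculation and also supplies the exponential law.

## 3. System Model

### 3.1. Network Model

We use the model of [1]. There are $N$ users, of whom $N_v^{(N)}$ belong to class $v\in\{1,\dots,V\}$. Each has an infinite FIFO buffer. At the end of each slot, a class-$v$ user receives a packet with probability $\lambda_v^{(N)}$, independently of everything else. Its transmission probability is $p_v^{(N)}$. As $N\to\infty$,
$$
N\lambda_v^{(N)}\to\tilde\lambda_v,\qquad Np_v^{(N)}\to\tilde p_v,\qquad N_v^{(N)}/N\to\beta_v .
$$
A slot lasts $1/N$ units of time. The initial queue lengths are independent, with laws that depend only on the class.

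### 3.2. Symmetric MPR Model

**Definition 1** (All-or-Nothing Symmetric MPR). When $L$ packets are sent together, all are decoded with probability $q_L$, and otherwise none is. Here $q_L=0$ for $L>M$.

As in [1], we write
$$
\chi(x)\triangleq\sum_{k\ge0}q_{k+1}\frac{x^k}{k!}.
$$

### 3.3. Inhomogeneous Persistent CSMA

From time $0$ on, the slots are grouped into *super slots*. At the start of a super slot, each backlogged class-$v$ user transmits independently with probability $p_v^{(N)}$. The super slot is *idle* and lasts one slot if nobody transmits. Otherwise it lasts $\tau$ slots, for a fixed integer $\tau\ge1$. Decoded packets depart at its end.

## 4. Limit Analysis for Inhomogeneous CSMA with MPR

### 4.1. Mean-Field Approximation

The approximation of [1, Section 4.1] treats the queues as independent and identically distributed within each class, and treats each super slot as a renewal cycle. We make this precise as follows.

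**Definition 2** (Mean-Field Approximation). The queues evolve independently. From the viewpoint of any tagged user, each other class-$u$ user is backlogged at the start of a super slot with probability $\rho_u^{(N)}$. This happens independently of the other users, of earlier super slots, and of the tagged user's arrivals. The utilization probabilities converge: $\rho_u^{(N)}\to\rho_u\in[0,1]$.

Define
$$
\gamma=\gamma(\boldsymbol\rho)\triangleq\sum_{u=1}^V\beta_u\tilde p_u\rho_u,
\qquad
\mu_v(\gamma)\triangleq\frac{\tilde p_v\,\chi(\gamma)\,e^{-\gamma}}{e^{-\gamma}+\tau(1-e^{-\gamma})}.
\tag{1}
$$
An exponential variable of rate $0$ is understood to be $+\infty$. We now tag a class-$v$ user.

**Step 1: One super slot.** Let $X$ be the number of other users who transmit. It is a sum of independent Bernoulli variables whose means $x_j$ satisfy $\max_jx_j\to0$ and $\sum_jx_j\to\gamma$. Hence
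$$
\mathbb E\,y^X=\prod_j\bigl(1-x_j(1-y)\bigr)\to e^{-\gamma(1-y)},\qquad 0\le y\le1,
$$
so $X$ is asymptotically Poisson with mean $\gamma$. While the tagged user is backlogged, a super slot is idle with some probability $a$ and delivers the user's packet with some probability $s$. These satisfy
$$
a=(1-p_v^{(N)})\Pr(X=0)\to e^{-\gamma},
\qquad
Ns=Np_v^{(N)}\,\mathbb E\,q_{1+X}\to\tilde p_v\,\chi(\gamma)e^{-\gamma}.
\tag{2}
$$

**Step 2: One packet.** Let $S$ be the total length, in slots, of the super slots in which a packet contends, including the successful one. Fix $\theta>0$, and put $z=e^{-\theta/N}$ and $\varphi=\mathbb E\,z^S$. Conditioning on the first super slot gives
$$
\varphi=sz^\tau+\bigl(az+(1-a-s)z^\tau\bigr)\varphi .
$$
Solve for $\varphi$, and use (2) together with $N(1-z^k)\to k\theta$:
$$
\mathbb E\,e^{-\theta S/N}
=\frac{Ns\,z^\tau}{Ns\,z^\tau+aN(1-z)+(1-a)N(1-z^\tau)}
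\;\longrightarrow\;\frac{\mu_v(\gamma)}{\mu_v(\gamma)+\theta}.
\tag{3}
$$
Thus $S/N$ converges in distribution to an exponential variable of rate $\mu_v(\gamma)$.

**Step 3: The queue.** By Definition 2, the outcomes of the super slots in which the tagged user is backlogged can be drawn in advance, as an i.i.d. sequence independent of its arrivals. Cutting this sequence after each success shows that the successive service times $S_1,S_2,\dots$ are i.i.d. copies of $S$, independent of the arrivals. The interarrival times are i.i.d. and asymptotically exponential, since $(1-\lambda_v^{(N)})^{\lfloor Nt\rfloor}\to e^{-\tilde\lambda_vt}$.

Let $A_n$ and $D_n$ be the arrival and departure times of packet $n$, with $A_n=0$ for packets present initially and $D_0=0$. A packet that reaches the head of the queue waits $W_n<\tau$ slots for a super slot to begin, so
$$
D_n=\max(A_n,D_{n-1})+S_n/N+W_n/N .
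\tag{4}
$$
The last term vanishes as $N\to\infty$. What remains is the recursion that defines a FIFO single-server queue, and it is continuous in its inputs. Therefore $(A_n,D_n)_{n\ge1}$ converges in distribution to the arrival and departure times of an $M/M/1$ queue. The finite-dimensional distributions of the queue length $\#\{n:A_n\le t<D_n\}$ converge too, because the limiting times have no atoms in $(0,\infty)$ and the limiting $A_n$ tend to infinity.

Since the queues evolve independently, the convergence holds jointly for one user from each class. We have proved the following.

**Theorem 1** ([1, Theorem 1]). *Assume the mean-field approximation of Definition 2, and tag one user in each class. As $N\to\infty$, their arrival and departure times, and the finite-dimensional distributions of their queue lengths, converge to those of $V$ queues of type $M/M/1$. Queue $v$ has arrival rate $\tilde\lambda_v$ and service rate $\mu_v(\gamma(\boldsymbol\rho))$ given by (1). The queues are coupled through the common value $\gamma(\boldsymbol\rho)$.*

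No stability condition was needed, and saturated classes ($\rho_u=1$) are allowed.

### 4.2. Throughput and Balance Equations

The formulas that accompany the theorem in [1] follow at once. There, the throughput $R_v$ is the probability $\rho_v^{(N)}s$ that a given user delivers a packet in a super slot, divided by the mean super-slot length. By Step 1, that length tends to
$$
m\triangleq e^{-\gamma}+\tau(1-e^{-\gamma}),
$$
so $NR_v\to\rho_v\mu_v(\gamma)$.

A stable $M/M/1$ queue is non-empty with stationary probability $\tilde\lambda_v/\mu_v$. Equating this with $\rho_v$ gives the balance equations of [1]:
$$
\tilde\lambda_v=\rho_v\,\mu_v(\gamma(\boldsymbol\rho)),\qquad v=1,\dots,V.
\tag{5}
$$

### 4.3. Exactness of the Approximation

One may ask whether Theorem 1 depends on the independence between super slots in Definition 2. To answer this, consider the actual network of Section 3. Let $Q_j(t)$ be the queue length of user $j$ and $p_j$ its transmission probability, and define the offered load
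$$
\gamma_N(t)\triangleq\sum_{j=1}^Np_j\,\mathbf 1\{Q_j(t)>0\}.
$$

**Proposition 2.** *Let $\boldsymbol\rho\in[0,1]^V$ and $\gamma=\gamma(\boldsymbol\rho)$. The following hold in the actual network.*

*(a) Suppose that $\gamma_N(t)\to\gamma$ in probability for every $t\ge0$. Then the queue lengths of any fixed number of users, of prescribed classes, converge in finite-dimensional distributions to independent $M/M/1$ queues with rates $\tilde\lambda_v$ and $\mu_v(\gamma)$.*

*(b) The hypothesis of (a) holds if $\boldsymbol\rho\in[0,1)^V$ solves (5) and the initial queue lengths are independent, with $\Pr(Q_j(0)=n)=(1-\rho_v)\rho_v^n$ for users of class $v$.*

*Proof.* See Appendix A. ∎

Suppose we assume only that, at each fixed time, the queues are independent and a class-$v$ queue is non-empty with probability $\rho_v^{(N)}\to\rho_v$. Then $\mathbb E\,\gamma_N(t)\to\gamma$ and $\operatorname{Var}\gamma_N(t)=O(1/N)$, so part (a) applies. The $M/M/1$ limit therefore also holds under this reading of the approximation. Proposition 2 concerns finite time horizons, and makes no claim about the ergodicity of the finite network.

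### 4.4. Extension to General Symmetric MPR

In the general symmetric model, $k$ of the $L$ transmitted packets, chosen uniformly, are decoded with probability $q_{k,L}$. Our proofs use $q_L$ only as the probability that a given one of the $L$ packets is decoded, and they need only $0\le q_L\le1$. Theorem 1 and Proposition 2 therefore hold unchanged with
$$
q_L\triangleq\sum_{k=1}^L\frac kL\,q_{k,L},
$$
even when $M=\infty$.

## 5. Conclusions

We have given a short proof of the mean-field $M/M/1$ limit of [1]. A packet faces a Poisson number of competitors, its rescaled service time is asymptotically exponential by (3), and the recursion (4) transfers this limit to the queue. The argument is the same for any number of classes and any symmetric MPR channel.

## Appendix A. Proof of Proposition 2

We index parameters by users instead of classes. Fix a horizon $T_0$ and a finite set of tracked users, with queue-length vector $Q(t)$. All estimates are uniform in $T\le T_0$ and in the choice of a given number of tracked users.

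Let $0=t_0<t_1<\cdots$ be the super-slot boundaries, let $L_k=N(t_{k+1}-t_k)$, and let $\mathbb E_k$ denote expectation given the history up to $t_k$. Put $e_N(t)=\mathbb E|\gamma_N(t)-\gamma|$ and
$$
\varepsilon_k=|\gamma_N(t_k)-\gamma|+\frac1N+\max_v\bigl(|N\lambda_v^{(N)}-\tilde\lambda_v|+|Np_v^{(N)}-\tilde p_v|\bigr).
$$
The process $\gamma_N$ is uniformly bounded and constant within slots, so
$$
\frac1N\,\mathbb E\sum_{k:\,t_k<T}\varepsilon_k\le\int_0^Te_N(t)\,dt+o(1).
\tag{6}
$$

**One super slot.** Le Cam's inequality [14] states that a sum of independent Bernoulli variables with means $x_j$ is within total variation distance $\sum_jx_j^2$ of the Poisson law with mean $\sum_jx_j$. Also, Poisson laws with means $x$ and $y$ are within distance $|x-y|$. Given the history, the number of transmitters, counted with or without a given user, is therefore within $O(\varepsilon_k)$ of Poisson$(\gamma)$. It follows that:

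- $\mathbb E_kL_k=m+O(\varepsilon_k)$;
- the expected number of arrivals at user $i$ is $\lambda_i\mathbb E_kL_k=(m\tilde\lambda_i+O(\varepsilon_k))/N$;
- if backlogged, user $i$ has a departure with probability $(m\mu_i+O(\varepsilon_k))/N$, as in (2).

The probability of two or more arrivals or transmissions among the tracked users is $O(N^{-2})$. Let $G$ be the generator of the independent $M/M/1$ queues, which is a bounded operator in the supremum norm. For bounded $g$ we obtain
$$
\mathbb E_k\bigl[g(Q(t_{k+1}))-g(Q(t_k))\bigr]=\frac mN\,Gg(Q(t_k))+O(\|g\|\varepsilon_k/N).
\tag{7}
$$

For $\|f\|\le1$, put $f_t=e^{(T-t)G}f$ and $Y_k=f_{t_k}(Q(t_k))$. On the event $t_k<T$, we have
$$
f_{t_{k+1}}-f_{t_k}=-\frac{L_k}N\,Gf_{t_k}+O(N^{-2})
$$
in norm. Evaluate this at $Q(t_{k+1})$, which equals $Q(t_k)$ except with conditional probability $O(1/N)$. The conditional mean is $-\frac mNGf_{t_k}(Q(t_k))+O(\varepsilon_k/N)$. Adding (7) with $g=f_{t_k}$ cancels the main term:
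$$
\mathbb E_k[Y_{k+1}-Y_k]=O(\varepsilon_k/N).
\tag{8}
$$

**Rounding times.** A given queue can change between a fixed time $t$ and the first boundary $t_k\ge t$ only if its user has an arrival or a transmission within $\tau$ slots of $t$. This has probability $O(1/N)$. For that index $k$ and any $t\le T$, we thus have $\mathbb E|Y_k-f_t(Q(t))|=O(1/N)$.

**Proof of (a).** Let $r<T$, and let $\mathcal F_r$ be the history up to time $r$. Sum (8) over those $k$ with $r\le t_k<T$, round the two endpoints, and apply (6):
$$
\mathbb E\Bigl|\,\mathbb E[f(Q(T))\mid\mathcal F_r]-e^{(T-r)G}f(Q(r))\Bigr|\le C\int_0^Te_N(t)\,dt+o(1).
$$
The right side tends to zero by the hypothesis and bounded convergence. Applying this to finitely many times, from the last to the first, proves (a).

**Proof of (b).** For each user $j$, let $Y_k^j$ be the variable $Y_k$ obtained by tracking $j$ alone with $f(n)=\mathbf 1\{n>0\}$. Set $Z_k=\sum_jp_jY_k^j$, and let $K\le NT+1$ be the first index with $t_K\ge T$. By the rounding estimate,
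$$
\mathbb E|Z_K-\gamma_N(T)|=O(1/N).
$$
By (5), the initial geometric law is stationary for the limiting queue, so $\mathbb E\,Y_0^j=\rho_j$. The terms of $Z_0$ are independent and of size $O(1/N)$, which gives
$$
\mathbb E|Z_0-\gamma|=o(1).
$$

For $k<K$, (8) gives $\mathbb E_k[Z_{k+1}-Z_k]=O(\varepsilon_k/N)$. Moreover, $|Y_{k+1}^j-Y_k^j|$ is $O(1/N)$ if queue $j$ does not change, and is $O(1)$ in any case. Hence
$$
|Z_{k+1}-Z_k|\le C(1+H_k)/N,
$$
where $H_k$ counts the transmissions at $t_k$ and the arrivals in the next $\tau$ slots, over all users. Given the history, $H_k$ is a sum of independent Bernoulli variables with bounded total mean, so $\mathbb E_kH_k^2=O(1)$. By orthogonality of increments, the martingale part of $Z_K-Z_0$ has second moment $O(1/N)$.

Combining these estimates with (6) yields
$$
e_N(T)\le o(1)+C\int_0^Te_N(t)\,dt,\qquad T\le T_0 .
$$
Gronwall's inequality gives $\sup_{T\le T_0}e_N(T)\to0$. Since $T_0$ was arbitrary, (b) follows. ∎
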